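# Existence and non-existence of closed-form throughput formulas for tandem servers with general and phase-type service times

Claude

*Autonomous unpublished manuscript*

**Abstract**

A saturated line of single servers with finite buffers, blocking after service and independent service times is considered. Some servers have fixed phase-type distributions. The others are free: their densities are smooth and rapidly decreasing, but otherwise arbitrary. A closed-form formula is defined as a fixed finite sequence of smooth substitutions, extractions of simple roots, and linear operations with tame bounds, such as integrals, derivatives, Fourier transforms and Cauchy integrals. The throughput is shown to have such a formula if and only if at most one server is free, or exactly two are free and they are neighbours with no buffer between them. In every other case no formula is correct on any open set of densities. In particular, Muth's integral equations for three tandem servers have no general closed-form solution in this sense.

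## 1 Introduction

Muth [9] reduced the analysis of three servers in series, with no buffers, to the equations

$$F_{I_2}(t)=1-\int_{x=0}^\infty F_{S_2}(x)F_{R_3}(x)\,dF_{S_1}(x+t),\qquad t\ge0, \tag{1}$$

$$F_{R_3}(t)=1-\int_{x=0}^\infty F_{I_2}(x)\,dF_{S_3}(x+t),\qquad t\ge0. \tag{2}$$

Here $S_j$ is the service time at server $j$, $I_2$ is the idle time of server 2, and $R_3$ is the residual service time of server 3. The throughput is the reciprocal of the mean cycle time

$$\tau=\int_0^\infty\big(1-F_{S_1}(t)F_{S_2}(t)F_{R_3}(t)\big)\,dt. \tag{3}$$

Special distributions were treated by Muth [9] and by Muth and Alkaff [10]. Alkaff [2], seeking a general analytical solution, allowed an arbitrary middle server and phase-type (PH) end servers of orders $n_1$ and $n_3$. That solution inverts a matrix of order $\min(n_1,n_3)$, so it gives no single formula for all end servers. Exact methods for longer lines are surveyed in [4]. The single-server queue is different: Pollaczek's formula [13] solves it for general distributions by a few transforms, a logarithm and a contour integral.

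This study determines which tandem lines have a solution of Pollaczek's kind. The notion of a closed-form formula is made precise in Definition 2.1.

**Result 1.1.** *Consider a saturated line of single servers with finite buffers, blocking after service and independent service times. Let some servers have fixed PH distributions. Let the densities of the other servers, called free, range over the smooth rapidly decreasing probability densities.*

*(a) If at most one server is free, or if exactly two are free and they are neighbours with no buffer between them, then one closed-form formula gives the throughput for all inputs.*

*(b) In every other case, whatever the fixed distributions are, no closed-form formula gives the throughput on a nonempty open set of inputs. This remains true if the formula is required to hold only at the PH inputs in that set.*

Thus one PH end server is enough for a three-server line, while two general end servers already rule out a formula. So do two general servers separated by a single buffer place. Part (b) concerns formulas with finitely many steps that are valid for a whole open set of densities. It does not exclude formulas for particular distributions, nor infinite procedures such as the iteration of (1) and (2).

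The proof of (b) examines high-order derivatives with respect to the densities. For a formula, these are close to short sums of Kronecker products, which forces certain matrices to have small rank. For the line, the same matrices are close to a multiple of the identity.

The rank method comes from arithmetic circuit complexity [12]. The relative rank, the weights $1$ and $\sqrt2$, the induction on depth and the overlapping-interval form of the identity matrix are all due to Limaye, Srinivasan and Tavenas [8]. Related work shows that resultants have constant-depth circuits of polynomial size [3] and that Padé approximation does not [5]. Those results concern exact finite computations. The additions here are the passage from analytic formulas to such bounds, and the detection of the required matrices in a tandem line.

The use of nested commutators follows the idea of Arnold's proof of Abel's theorem [1], and smoothness plays a role similar to that in Vitushkin's work on superpositions [14]. Topological Galois theory [6] excludes representations of individual functions by quadratures, which is a different question from the one treated here. The lack of a general constructive method is also familiar in matrix Wiener–Hopf factorization [7].

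## 2 Tandem servers, closed-form formulas and Kronecker products

A PH distribution [11] has cdf $1-\boldsymbol ae^{\boldsymbol Ax}\boldsymbol u$, where $\boldsymbol u$ is a column of ones and $\boldsymbol{au}\le1$. The zero service time is included. A buffer place acts as a fixed server with zero service time, so it suffices to consider $N$ servers without buffers. Job $k$ leaves server $j$ at time

$$D_j(k)=\max\{D_{j-1}(k)+S_j(k),\ D_{j+1}(k-1)\},$$

where $D_0(k)=D_1(k-1)$ and $D_j(0)=D_{N+1}(k)=0$. The mean cycle time is the almost sure constant $\tau=\lim D_N(k)/k$. Since $D_N(k)$ is a maximum of sums of distinct service times, two coupled lines satisfy

$$|\tau-\tau'|\le\sum_jE|S_j-S_j'|. \tag{4}$$

With this convention, case (b) of Result 1.1 means that there are free servers $a<b$ with $p=b-a\ge2$.

For a smooth function $\phi$ on a cube $[0,1]^q$, let $\|\phi\|_r$ be its $C^r$ norm. The case $q=0$ represents numbers. The change of variable $x=y/(1-y)$ identifies $[0,\infty]$ with $[0,1]$. Smooth functions on $[0,\infty)$ whose derivatives of all orders decrease rapidly then become smooth functions vanishing to infinite order at $1$. Let $\mathcal D$ be the set of probability densities of this kind, with the topology given by all the norms $\|\cdot\|_r$.

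**Definition 2.1.** A *closed-form formula* is a fixed finite list of steps. Step $k$ produces a smooth function $\phi_k$ on a cube $Q_k$ from earlier functions, among which are the input densities. Three kinds of step are allowed.

- *Linear step.* $\phi_k=L\phi_j$. Here $L$ is any fixed linear map from a closed subspace of $C^\infty(Q_j)$ to $C^\infty(Q_k)$ that is *tame*: for some integer $\gamma$ and all $r$,
$$\|L\phi\|_r\le C_r\|\phi\|_{\gamma(r+1)}.$$
- *Substitution.* $\phi_k(y)=\Psi(y,\phi_{j_1}(y),\dots,\phi_{j_q}(y))$ with $q\ge0$. The function $\Psi$ is either any fixed smooth function on an open set containing these arguments, or an earlier function on $Q_k\times[0,1]^q$. In the latter case the last $q$ arguments must lie in $(0,1)$.
- *Root.* $\phi_k(y)$ is the only solution $v\in[0,1]$ of $\phi_j(y,v)=0$. It must be simple and lie in $(0,1)$.

The formula *gives* a quantity at an input if all its steps are defined there and the last step produces that quantity.

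Complex functions are treated as pairs of real ones. Linear steps include differentiation, multiple integration, smooth changes of variables, Fourier and Laplace transforms of rapidly decreasing functions, and Cauchy integrals over smooth closed contours. Substitutions include arithmetic, elementary and special functions away from their singularities, and inverses and exponentials of matrices of fixed order. In particular, a formula for the throughput is equivalent to one for $\tau$.

Near any stable pair of densities in $\mathcal D$, Pollaczek's solution is such a formula. It takes transforms, divides out the zero at the origin, and applies a logarithm, a Cauchy integral and an exponential.

**Result 2.1.** *PH densities are dense in $\mathcal D$.*

*Proof.* By truncation it suffices to approximate a density $f$ of compact support. Write $f(x)=e^{-x}g(e^{-x})$, where $g\ge0$ is smooth on $[0,1]$. The Bernstein polynomials of $g$ converge to $g$ with all derivatives. Substituting them for $g$ gives nonnegative combinations of the functions $e^{-(k+1)x}(1-e^{-x})^l$ that converge to $f$ in every norm. Each of these functions is proportional to the density of an order statistic of independent unit exponentials, which is PH. Normalizing completes the proof. ∎

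Now let $n$ be a large integer. All constants implied by $O(\cdot)$ are independent of $n$. Suppose that each label $i\in[d]=\{1,\dots,d\}$ has a weight $w_i\in\{1,-\sqrt2\}$ and an index $\xi_i$ taking $O(n^{|w_i|})$ values.

**Definition 2.2.** Let $F$ be an array indexed by $(\xi_i)_{i\in J}$, where $J\subseteq[d]$. Regard it as a matrix whose rows carry the indices of positive weight and whose columns carry those of negative weight. Its *relative rank* [8] is

$$\rho(F)=\operatorname{rank}(F)\,n^{-\frac12\sum_{i\in J}|w_i|}.$$

**Result 2.2** [8]. *Relative rank is subadditive. It is multiplicative for products of arrays on disjoint sets of labels. Every array on a nonempty set $J$ has $\rho(F)=O(n^{-1/(4|J|)})$.*

*Proof.* Rank is subadditive. A product of arrays on disjoint sets is a Kronecker product, and $\operatorname{rank}(\boldsymbol A\otimes\boldsymbol B)=\operatorname{rank}\boldsymbol A\cdot\operatorname{rank}\boldsymbol B$. If $J$ has $k$ positive and $l$ negative weights, the numbers of rows and columns give $\rho(F)=O(n^{-|k-l\sqrt2|/2})$. Since $|k^2-2l^2|\ge1$, one has $|k-l\sqrt2|\ge1/(2|J|)$. ∎

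**Result 2.3.** *For a square matrix $\boldsymbol R$, the kernel of $\boldsymbol I+\boldsymbol R$ has dimension at most $\sum_{x,y}|R_{xy}|$.*

*Proof.* Let $\boldsymbol P$ be the orthogonal projection on the kernel. The dimension is $\operatorname{tr}\boldsymbol P=-\operatorname{tr}(\boldsymbol{RP})$, and every entry of $\boldsymbol P$ has modulus at most one. ∎

## 3 The closed-form solution for two neighbouring servers

Part (a) follows from a standard embedded Markov chain argument. It is trivial if no server is free or if $N=1$.

**Result 3.1.** *If all free servers belong to $\{j,j+1\}$, then one closed-form formula gives $\tau$ for all inputs.*

*Proof.* Assume that at least one server is free. Observe the line whenever a job moves from $j$ to $j+1$. Record whether each of the other servers is empty, blocked or serving, and its phase if serving. The record is taken before server $j$ receives its next job.

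Let $I$ be the time until that job is available, and $R$ the time until server $j+2$ can accept a job. These are zero when $j=1$ and when $j+1=N$, respectively. The next observation occurs after a time $\max\{I+S_j,S_{j+1},R\}$. The two service times here are independent of the past, so the records form a finite Markov chain.

Given $S_j=x$ and $S_{j+1}=y$, let $\boldsymbol P(x,y)$ be its transition matrix and $\boldsymbol m(x,y)$ the column of mean times to the next observation. These depend only on the other servers, and the entries of $\boldsymbol m(x,y)$ are at most $x+y+C$. The unconditional quantities are

$$\boldsymbol P=\iint\boldsymbol P(x,y)\,dF_{S_j}(x)\,dF_{S_{j+1}}(y),\qquad
\boldsymbol m=\iint\boldsymbol m(x,y)\,dF_{S_j}(x)\,dF_{S_{j+1}}(y).$$

Their entries are tame linear functionals of the product of the free densities.

Some state can be reached from every state in one step, because PH times are arbitrarily short with positive probability. If $P(S_j>S_{j+1})>0$, take the state with all upstream servers blocked and all downstream servers empty. Otherwise $S_j<S_{j+1}$ almost surely. Then take a state in which all upstream servers are blocked and an empty downstream section has just received a job.

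The chain therefore has one closed class. If $c_k$ is the $k$th diagonal cofactor of $\boldsymbol I-\boldsymbol P$, then $\sum c_k>0$ and $\tau=\sum c_km_k/\sum c_k$. This is one substitution. ∎

## 4 The derivatives of a closed-form formula

From now on $a<b$ are free servers with $p=b-a\ge2$. Fix a PH density $f_j$ at every free server. Split the labels $[d]$ into two sets $A$ and $B$, and replace $f_a$ and $f_b$ by

$$f_a(x)+\sum_{i\in A}\varepsilon_i\big(\lambda_ie^{-\lambda_ix}-f_a(x)\big),\qquad
f_b(x)+\sum_{j\in B}\varepsilon_j\big(\lambda_je^{-\lambda_jx}-f_b(x)\big). \tag{5}$$

For positive $\lambda$ and small $\varepsilon\ge0$ these are PH densities. A superscript $J\subseteq[d]$ denotes the one-sided mixed derivative $\prod_{i\in J}\partial/\partial\varepsilon_i$ at $\varepsilon=0$.

Consider a formula with $s$ steps and a numerical output $\Phi$. Assume that it is defined at all PH inputs near $(f_j)$.

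**Result 4.1.** *Let $J$ be nonempty. A linear step gives $\phi_k^J=L\phi_j^J$. A substitution or a root gives a finite sum*

$$\phi_k^J(y)=\sum c(y)\prod_{I}\big(\partial^{\mu_I}\phi_{j_I}^{I}\big)(\eta_I(y)). \tag{6}$$

*In each term, $I$ runs over the blocks of a partition of $J$, and the $\phi_{j_I}$ are earlier functions. The smooth functions $c$ and $\eta_I$ and the multi-indices $\mu_I$ do not depend on $\lambda$. Each $\phi_k^J$ depends only on $(\lambda_i)_{i\in J}$ and extends holomorphically to $\operatorname{Re}\lambda_i>0$, where the same identities hold.*

*Proof.* By induction, each $\phi_k$ is smooth jointly in $y$ and $\varepsilon$. For a linear step, the difference quotients and their limits lie in the closed domain of $L$, and $L$ is continuous. For a substitution, (6) is the chain rule, with all factors not differentiated in $\varepsilon$ collected in $c$.

For a root, apply the implicit function theorem and differentiate $\phi_j(y,\phi_k(y))=0$. The derivative $\phi_k^J$ occurs once, multiplied by the nonzero function $\partial_v\phi_j$. Every other term is a product over a partition of $J$, whose factors are derivatives of $\phi_j^I$ or functions $\phi_k^I$ with $I\subsetneq J$. Induction on $|J|$ gives (6).

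The derivatives of the inputs (5) are holomorphic in $\lambda$, and (6) preserves this property. At a linear step, a continuous functional vanishing on the domain of $L$ vanishes on $\phi_j^J$ for positive $\lambda$, and hence for all $\lambda$. By the Hahn–Banach theorem the extension stays in the complexified domain, so $L$ can be applied to it. ∎

**Result 4.2.** *There is a constant $m$, depending only on the formula, with the following property. Let $\kappa,g\ge1$ be integers, $\Omega=n^\kappa$ and $d\ge(8g)^{2^s}$. Give the labels weights and indices as in Section 2. To each value of $\xi_i$ attach a set $\Lambda_i(\xi_i)$ of at most $\Omega$ numbers with real part $1$ and modulus at most $2\Omega$. Let $\mathcal P$ be a fixed differential operator in $\lambda$ with polynomial coefficients, and put*

$$F(\xi_1,\dots,\xi_d)=\sum_{\lambda_1\in\Lambda_1(\xi_1)}\cdots\sum_{\lambda_d\in\Lambda_d(\xi_d)}\big(\mathcal P\Phi^{[d]}\big)(\lambda). \tag{7}$$

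*Then, for every $K$, the array $F$ is within $O(\Omega^{-K})$ in each entry of an array of relative rank $O(\Omega^{ms}n^{-g})$.*

*Proof.* By subadditivity, assume that $\mathcal P=\prod_i\lambda_i^{k_i}(\partial/\partial\lambda_i)^{l_i}$. Apply to $\phi_k^J$ the factors of $\mathcal P$ and the sums in (7) that belong to $J$, and call the result $\phi_k^J[\xi]$. Each $\lambda_i$ with $i\in J$ occurs in exactly one factor of each term of (6). Hence the functions $\phi_k^J[\xi]$ satisfy the identities of Result 4.1.

*Growth of derivatives.* There is an integer $\gamma_0$, depending only on the formula, such that

$$\|\phi_k^J[\xi]\|_r\le C_r\,\Omega^{\gamma_0r+c}\qquad\text{for all }r. \tag{8}$$

The constant $c$ may depend on $d$ and $\mathcal P$, but not on $r$ or $n$.

For the inputs, (8) holds with $\gamma_0=1$, since $\|x^le^{-\lambda x}\|_r=O(|\lambda|^r)$ when $\operatorname{Re}\lambda=1$. A linear step multiplies $\gamma_0$ by $\gamma$. By Leibniz's rule, the products and derivatives in (6) change only $c$ and $C_r$. This proves (8). Let $m$ be $\gamma_0+1$ times the largest dimension of a cube in the formula.

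*Replacement of functionals by sums.* Fix $r>r_0$. Use Lagrange interpolation of degree $r$ on cubes of side comparable to $\delta$, joined by a smooth partition of unity. This gives $O(\delta^{-\dim Q_k})$ points $y$ and functions $\psi_y$ such that

$$\|\psi_y\|_{r_0}=O(\delta^{-r_0}),\qquad
\Big\|\phi-\sum_y\phi(y)\psi_y\Big\|_{r_0}\le C\delta^{r-r_0}\|\phi\|_r.$$

Take $\delta=\Omega^{-\gamma_0-1}$. For the functions in (8), the error is $O(\Omega^{-r+c'})$ with $c'$ independent of $r$. Choosing $r$ large shows that every linear functional with $|\mathcal L\phi|\le\|\phi\|_{r_0}$ satisfies

$$\mathcal L\phi_k^J[\xi]=\sum_y(\mathcal L\psi_y)\,\phi_k^J[\xi](y)+O(\Omega^{-K}). \tag{9}$$

The sum has $O(\Omega^m)$ terms, and its coefficients are bounded by a power of $\Omega$.

*Induction on the steps.* Put $t_0=2$ and $t_k=4g\,t_{k-1}^2$, so that $t_s\le(8g)^{2^s}\le d$. The following claim is proved for all $r_0$ and $K$, uniformly over functionals with $|\mathcal L\phi|\le\|\phi\|_{r_0}$.

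> If $\phi$ is an input or the result of one of the first $k$ steps, and $|J|\ge t_k$, then the array $\mathcal L\phi^J[\xi]$ is within $O(\Omega^{-K})$ of an array of relative rank $O(\Omega^{mk}n^{-g})$.

For $k=0$ the array is zero, because (5) is affine in $\varepsilon$. For a linear step, $\mathcal LL$ is bounded in the norm $\|\cdot\|_{\gamma(r_0+1)}$. Extend it by the Hahn–Banach theorem and apply the claim for $k-1$.

For the other steps, insert (6) in (9). This gives $O(\Omega^m)$ products over partitions of $J$. Each factor is a derivative of an earlier function evaluated at a point. There are two cases.

- Some block has at least $t_{k-1}$ elements. Apply the claim for $k-1$ to that factor, with a sufficiently large $K$. The other factors have relative rank $O(1)$ and entries bounded by a power of $\Omega$. The product is thus approximated, to any required power of $\Omega$, with relative rank $O(\Omega^{m(k-1)}n^{-g})$.
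- Every block has fewer than $t_{k-1}$ elements. Then there are at least $4g\,t_{k-1}$ blocks, and Result 2.2 bounds the relative rank of the product by $O(n^{-g})$.

Summing the products proves the claim. The case $k=s$, $J=[d]$ is the stated result. ∎

## 5 The derivatives of the mean cycle time

Let $\tau(\varepsilon,\lambda)$ be the mean cycle time under (5). Call a service *special* if it is drawn from one of the added exponential densities. The *reduced line* is obtained by setting every other service time, at every server, equal to zero. Denote its mean cycle time by $\tau_0(\varepsilon,\lambda)$, and put

$$T(\lambda)=\tau^{[d]},\qquad T_0(\lambda)=\tau_0^{[d]}.$$

The function $T_0$ depends on the line only through $p$. The next result therefore treats all lines at once.

**Result 5.1.** *These derivatives exist, and $\mathcal PT=T_0$ for some differential operator $\mathcal P$ with polynomial coefficients.*

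*Proof.* Describe the line by its finite continuous-time Markov chain, with services of length zero carried out instantly. Include in the state the types $i\in A\cup\{0\}$ and $j\in B\cup\{0\}$ of the current or next services at $a$ and $b$. Type $0$ means not special. Each of these two servers draws a new type when it completes a service.

Observe the chain after each completion at $a$ or $b$. Let $\boldsymbol P$ be the transition matrix of the observed chain, $c_k$ the diagonal cofactors of $\boldsymbol I-\boldsymbol P$, and $m_k$ the mean times to the next observation. There are two observations per job, so

$$\tau=2\sum_kc_km_k\Big/\sum_kc_k \tag{10}$$

whenever the denominator is nonzero.

Between observations the types are constant, and neither $a$ nor $b$ stops serving once it has begun. The subgenerator for this period is therefore block triangular. Each diagonal block is a constant matrix minus $0$, $\lambda_i$, $\lambda_j$ or $\lambda_i+\lambda_j$ times the identity. It is nonsingular, since only a bounded number of services can end before the next observation.

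Let $\mathcal R$ be the ring of rational functions whose denominators are products of factors $\lambda_k-\theta$ and $\lambda_i+\lambda_j-\theta$, with $i\in A$, $j\in B$ and constants $\theta$. It follows that the entries of $\boldsymbol P$ and the $m_k$ are polynomials in $\varepsilon$ with coefficients in $\mathcal R$.

At $\varepsilon=0$, the states of types $(0,0)$ form a closed set on which $\boldsymbol P$ does not depend on $\lambda$. This set contains only one closed class. Indeed, from any state, server $b$ can begin a service in a fixed initial phase and stay there until all earlier servers are blocked and all later ones are empty. On the remaining states $\boldsymbol P$ is nilpotent, because any $p+2$ consecutive observations include completions at both $a$ and $b$.

The sum $\sum c_k$ is the derivative of $\det(z\boldsymbol I-\boldsymbol P)$ at $z=1$. Hence at $\varepsilon=0$ it is a nonzero constant. Differentiating (10) now shows that $T\in\mathcal R$.

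Next replace $\lambda$ by $t\lambda$ and let $t\downarrow0$. The entries of $\boldsymbol P$ stay bounded, and so do the $tm_k$. Their coefficients as polynomials in $\varepsilon$ are rational in $t$, and are therefore analytic at $t=0$. By (10), $t\,\tau(\varepsilon,t\lambda)$ extends analytically to a neighbourhood of $(\varepsilon,t)=(0,0)$.

This quantity is the mean cycle time of the line with special rates $\lambda$ and all other service times multiplied by $t$. By (4), its value at $t=0$ is $\tau_0$. Consequently

$$\lim_{t\downarrow0}t\,T(t\lambda)=T_0(\lambda). \tag{11}$$

Let $U(\lambda)$ be the product of the denominator factors of $T$ with $\theta\ne0$, normalized by $U(0)=1$. Then $UT$ has a homogeneous denominator, so it is a finite sum of homogeneous rational functions. By (11), its component of degree $-1$ is $T_0$. The Euler operator $\sum\lambda_k\,\partial/\partial\lambda_k$ multiplies each component by its degree. A polynomial in this operator therefore extracts $T_0$ from $UT$. ∎

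## 6 The system of linear equations for the reduced line

In the reduced line, let the *offset* $x$ be the number of completions at $a$ minus the number at $b$. Then $0\le x\le p+1$. Server $a$ may start a service when $x\le p$, and server $b$ when $x\ge1$. If both may start at the same instant, let $a$ act first; this does not change any time. A server performing a special service of type $i$ is said to be in phase $i$.

Define row vectors with entries $x=1,\dots,p$ by the following long-run averages per job, at offset $x$:

- $\boldsymbol\pi_{ij}$: the time during which $a$ is in phase $i$ and $b$ is in phase $j$;
- $\boldsymbol\alpha_j$: the number of starts at $a$ while $b$ is in phase $j$;
- $\boldsymbol\beta_i$: the number of starts at $b$ while $a$ is in phase $i$;
- $\boldsymbol\nu$: the number of starts at $a$ while $b$ is in no phase.

Starts of zero-length services are counted. Put $\varepsilon_A=\sum_{i\in A}\varepsilon_i$ and $\varepsilon_B=\sum_{j\in B}\varepsilon_j$. Let $\boldsymbol E$ be the $p\times p$ matrix with ones just above the diagonal and zeros elsewhere. Counting the ways in which each event can arise gives

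$$\begin{aligned}
(\lambda_i+\lambda_j)\boldsymbol\pi_{ij}&=\varepsilon_i\boldsymbol\alpha_j+\varepsilon_j\boldsymbol\beta_i,\\
\boldsymbol\alpha_j&=\Big((1-\varepsilon_A)\boldsymbol\alpha_j+\sum_i\lambda_i\boldsymbol\pi_{ij}\Big)\boldsymbol E,\\
\boldsymbol\beta_i&=\Big((1-\varepsilon_B)\boldsymbol\beta_i+\sum_j\lambda_j\boldsymbol\pi_{ij}\Big)\boldsymbol E^{\mathsf T}+\varepsilon_i\boldsymbol\nu.
\end{aligned} \tag{12}$$

Since $p\ge2$, a start counted by $\nu(1)$ follows a special completion at $a$ while $b$ is starved. For $1<x<p$, a start counted by $\nu(x)$ follows a zero-length service counted by $\nu(x-1)$. Also, each job starts once at $a$. Hence

$$\nu(1)=\varepsilon_A-\sum_{i,j}\lambda_i\boldsymbol\pi_{ij}\boldsymbol u,\qquad
\nu(x)=(1-\varepsilon_A)\nu(x-1)\quad(1<x<p),\qquad
\Big(\boldsymbol\nu+\sum_j\boldsymbol\alpha_j\Big)\boldsymbol u=1. \tag{13}$$

At almost every time at least one special service is in progress, so

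$$\tau_0=\sum_{k\in[d]}\frac{\varepsilon_k}{\lambda_k}-\sum_{i,j}\boldsymbol\pi_{ij}\boldsymbol u. \tag{14}$$

At $\varepsilon=0$, equations (12) and (13) have the unique solution $\boldsymbol\nu=(0,\dots,0,1)$, with all other unknowns zero. They therefore determine the Taylor series in $\varepsilon$.

Put $\boldsymbol X=\boldsymbol E(\boldsymbol I-\boldsymbol E)^{-1}$, which has ones everywhere above the diagonal, and $\boldsymbol Y=\boldsymbol X^{\mathsf T}$. The last two equations of (12) become

$$\boldsymbol\alpha_j=\Big(\sum_i\lambda_i\boldsymbol\pi_{ij}-\varepsilon_A\boldsymbol\alpha_j\Big)\boldsymbol X,\qquad
\boldsymbol\beta_i=\Big(\sum_j\lambda_j\boldsymbol\pi_{ij}-\varepsilon_B\boldsymbol\beta_i\Big)\boldsymbol Y+\varepsilon_i\boldsymbol\nu(\boldsymbol I+\boldsymbol Y). \tag{15}$$

A *forest term* on $J$ is a constant times a monomial in $\lambda$, divided by $\prod(\lambda_i+\lambda_j)$. The product runs over the edges of a forest with vertex set $J$, each edge joining $A$ to $B$.

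**Result 6.1.** *For $d\ge2$, $T_0$ is a finite sum of forest terms on $[d]$, each homogeneous of degree $-1$. The terms whose forest is connected are obtained from (14) and the first equation of (12) by replacing (15) with*

$$\boldsymbol\alpha_j=\sum_i\lambda_i\boldsymbol\pi_{ij}\boldsymbol X,\qquad
\boldsymbol\beta_i=\sum_j\lambda_j\boldsymbol\pi_{ij}\boldsymbol Y+\varepsilon_i\boldsymbol u^{\mathsf T}. \tag{16}$$

*Proof.* Use induction on $|J|$. The coefficients $\boldsymbol\pi_{ij}^J$, $\boldsymbol\alpha_j^J$ and $\boldsymbol\beta_i^J$ vanish unless their subscripts belong to $J$. The entries of $\boldsymbol\pi_{ij}^J$ are sums of forest terms of degree $-1$, and those of the other unknowns are sums of forest terms of degree $0$.

Indeed, the first equation of (12) attaches a new vertex by one edge. Every other multiplication by an $\varepsilon_k$ in (13) or (15) adds an isolated vertex. No operation joins two components. A connected forest can therefore only be grown from a single vertex $i$, starting with the term $\varepsilon_i(0,\dots,0,1)(\boldsymbol I+\boldsymbol Y)=\varepsilon_i\boldsymbol u^{\mathsf T}$. This leaves (16). ∎

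The connected terms are needed when the $\lambda_i$ and the $-\lambda_j$ all have ratios close to one. Put $z_i=\lambda_i$ for $i\in A$ and $z_j=-\lambda_j$ for $j\in B$, and take these numbers distinct. In (16), replace $\lambda_i$ by $1$, $\lambda_j$ by $-1$, and $\boldsymbol u^{\mathsf T}$ by $\boldsymbol I$. Writing $\boldsymbol\alpha_j=\varepsilon_j\boldsymbol G_j$ and $\boldsymbol\beta_i=\varepsilon_i\boldsymbol H_i$ gives the matrix system

$$\boldsymbol G_j=\sum_i\varepsilon_i\frac{\boldsymbol G_j+\boldsymbol H_i}{z_i-z_j}\boldsymbol X,\qquad
\boldsymbol H_i=\boldsymbol I-\sum_j\varepsilon_j\frac{\boldsymbol G_j+\boldsymbol H_i}{z_i-z_j}\boldsymbol Y. \tag{17}$$

The sum of the $\boldsymbol\pi_{ij}$ becomes

$$\boldsymbol\Pi=\sum_{i,j}\varepsilon_i\varepsilon_j\frac{\boldsymbol G_j+\boldsymbol H_i}{z_i-z_j}.$$

Only square-free monomials in $\varepsilon$ matter, so set $\varepsilon_k^2=0$ for the rest of this section.

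Let $\theta_k=\sum\varepsilon_l/(z_k-z_l)$, where the sum is over the labels $l\ne k$ of the same server as $k$. Put $\boldsymbol X_k=\boldsymbol X(\boldsymbol I+\theta_k\boldsymbol X)^{-1}$ for $k\in A$, and $\boldsymbol X_k=\boldsymbol Y(\boldsymbol I+\theta_k\boldsymbol Y)^{-1}$ for $k\in B$. Define

$$\boldsymbol Z=\sum_{q\ge1}\ \sum_{k_1,\dots,k_q\text{ distinct}}
\frac{\varepsilon_{k_1}\cdots\varepsilon_{k_q}\,\boldsymbol X_{k_1}\cdots\boldsymbol X_{k_q}}{(z_{k_1}-z_{k_2})\cdots(z_{k_{q-1}}-z_{k_q})},
\qquad\boldsymbol C=\boldsymbol{XY}-\boldsymbol{YX}. \tag{18}$$

**Result 6.2.** *If $|J|\ge2$, then $\boldsymbol Z^J=\boldsymbol\Pi^J\boldsymbol C$.*

*Proof.* Define rational matrix functions by

$$\boldsymbol G(z)=-\sum_i\varepsilon_i\frac{\boldsymbol G(z)+\boldsymbol H_i}{z-z_i}\boldsymbol X,\qquad
\boldsymbol H(z)=\boldsymbol I-\sum_j\varepsilon_j\frac{\boldsymbol G_j+\boldsymbol H(z)}{z-z_j}\boldsymbol Y. \tag{19}$$

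By (17), $\boldsymbol G(z_j)=\boldsymbol G_j$ and $\boldsymbol H(z_i)=\boldsymbol H_i$. Each factor $1/(z-z_k)$ is accompanied by $\varepsilon_k$. Hence all poles are simple, and

$$\boldsymbol G(z)+\boldsymbol H(z)=\boldsymbol I-\sum_k\frac{\boldsymbol R_k}{z-z_k},\qquad\varepsilon_k\boldsymbol R_k=\boldsymbol0.$$

Taking residues at $z_k$ in (19) gives

$$\boldsymbol R_k=\varepsilon_k\Big(\boldsymbol I+\sum_{l\ne k}\frac{\boldsymbol R_l}{z_l-z_k}\Big)\boldsymbol X_k.$$

Iteration shows that $\sum\boldsymbol R_k=\boldsymbol Z$. On the other hand, the coefficients of $1/z$ at infinity in (19) give

$$\sum_k\boldsymbol R_k=\sum_i\varepsilon_i\boldsymbol H_i\boldsymbol X+\sum_j\varepsilon_j(\boldsymbol G_j+\boldsymbol I)\boldsymbol Y.$$

By (17), $\sum\varepsilon_i\boldsymbol H_i=\varepsilon_A\boldsymbol I-\boldsymbol{\Pi Y}$ and $\sum\varepsilon_j\boldsymbol G_j=\boldsymbol{\Pi X}$. Thus $\boldsymbol Z=\varepsilon_A\boldsymbol X+\varepsilon_B\boldsymbol Y+\boldsymbol{\Pi C}$. ∎

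For $i,i'\in A$ and $j,j'\in B$, one iteration of (17) now gives

$$\boldsymbol Z^{\{i,j\}}=\frac{\boldsymbol C}{z_i-z_j},\qquad
\boldsymbol Z^{\{i,i',j\}}=\frac{2\boldsymbol{XC}}{(z_i-z_j)(z_{i'}-z_j)},\qquad
\boldsymbol Z^{\{i,j,j'\}}=\frac{-2\boldsymbol{YC}}{(z_i-z_j)(z_i-z_{j'})}. \tag{20}$$

Let $\boldsymbol v$ be the column with entries $v_x=(p+1)/2-x$, and put $\sigma=\boldsymbol v^{\mathsf T}\boldsymbol v$. Then $\boldsymbol u^{\mathsf T}\boldsymbol v=0$, and $\sigma>0$ because $p\ge2$. Direct calculation gives

$$\boldsymbol X+\boldsymbol Y=\boldsymbol{uu}^{\mathsf T}-\boldsymbol I,\qquad
(\boldsymbol X-\boldsymbol Y)\boldsymbol u=2\boldsymbol v,\qquad
\boldsymbol C=\boldsymbol{vu}^{\mathsf T}+\boldsymbol{uv}^{\mathsf T}. \tag{21}$$

In particular, $\boldsymbol{Cv}=\sigma\boldsymbol u$. So for $|J|\ge2$,

$$\boldsymbol u^{\mathsf T}\boldsymbol\Pi^J\boldsymbol u=\sigma^{-1}\boldsymbol u^{\mathsf T}\boldsymbol Z^J\boldsymbol v. \tag{22}$$

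Call $\boldsymbol C$, $\boldsymbol{XC}$ and $\boldsymbol{YC}$ the *brackets of level* $1$. A bracket of level $\ell+1$ is the commutator of two brackets of level $\ell$.

**Result 6.3.** *For every $h\ge1$, some bracket $\boldsymbol K$ of level $h$ satisfies $\boldsymbol u^{\mathsf T}\boldsymbol{Kv}\ne0$.*

*Proof.* By (21), the brackets of level 1 preserve the plane of row vectors with basis $\boldsymbol u^{\mathsf T},\boldsymbol v^{\mathsf T}$. In this basis $\boldsymbol C$, $(\boldsymbol X+\boldsymbol Y)\boldsymbol C$ and $(\boldsymbol X-\boldsymbol Y)\boldsymbol C$ act by

$$\begin{bmatrix}0&p\\ \sigma&0\end{bmatrix},\qquad
\begin{bmatrix}0&p^2-p\\ -\sigma&0\end{bmatrix},\qquad
\begin{bmatrix}-2\sigma&0\\ 0&2\sigma\end{bmatrix}.$$

These span the space $\mathfrak{sl}_2$ of matrices of trace zero. Commutators of elements of $\mathfrak{sl}_2$ again span $\mathfrak{sl}_2$. By bilinearity, so do the restrictions of the brackets of every level. Some bracket $\boldsymbol K$ of level $h$ therefore has a nonzero upper right entry, and this entry is $\boldsymbol u^{\mathsf T}\boldsymbol{Kv}/\sigma$. ∎

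## 7 The non-existence of closed-form solutions

An array of almost full rank is now built from the values of $T_0$. Fix $h\ge1$ and a bracket $\boldsymbol K$ from Result 6.3.

*The tree.* The expression for $\boldsymbol K$ is a complete binary tree with nodes at levels $1,\dots,h$. Below each node of level 1, attach two or three leaves and assign them to $A$ and $B$ as in the corresponding case of (20). Number the leaves $1,\dots,d$ from left to right. Then $d\ge2^h$.

*The indices.* List the intervals $[k,k+1)$ and $[k\sqrt2,(k+1)\sqrt2)$, for $k\ge0$, in order of their left ends $0=x_1=x_2<x_3<\cdots$. Give leaf $i$ the $i$th interval, with weight $1$ for the first family and $-\sqrt2$ for the second.

For $2\le i\le d$, the *cell* $[x_i,x_{i+1})$ lies in one interval of each family. One of these belongs to leaf $i$. The other belongs to leaf $i-1$ or $i-2$, because three consecutive intervals in the list never come from the same family. Give the cell an alphabet of $\lceil n^{x_{i+1}-x_i}\rceil\le n$ symbols.

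The index $\xi_i$ is a choice of symbol for each cell of leaf $i$, so it takes $O(n^{|w_i|})$ values. Rows and columns are then both indexed by a choice of symbol for every cell. Let $\Gamma$ be their common number. Since $\Gamma\ge n^{x_{d+1}}$ and $\sum|w_i|\le2x_{d+1}+2$,

$$\rho(F)\ge\frac{\operatorname{rank}F}{n\Gamma}. \tag{23}$$

*The rates.* Assign each cell to the lowest common ancestor of its two leaves. A cell is determined by its later leaf, and its two leaves differ by at most two. Hence each node receives at most two cells. Encode the choices of symbols for those cells by distinct integers in $[0,n^2)$, called the *digits* of the node. A node without cells has one digit.

An *address* of a leaf is a choice of digit at each of its $h$ ancestors. It determines the index of the leaf. Let $\delta_\ell$ be the digit chosen at level $\ell$. Let $\eta_\ell\in\{0,1,2\}$ specify the child of that ancestor which leads to the leaf. Put

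$$M=n^3,\qquad\Omega=M^{2h+1},\qquad
\omega=\Omega+\sum_{\ell=1}^h\big(\delta_\ell M^{2\ell}+\eta_\ell M^{2\ell-1}\big).$$

The rate of the address is $\lambda=1+\sqrt{-1}\,\omega$ for a leaf in $A$, and $\lambda=1-\sqrt{-1}\,\omega$ for a leaf in $B$. Let $\Lambda_i(\xi_i)$ be the set of rates of all addresses of leaf $i$ with index $\xi_i$. For large $n$, these sets satisfy the assumptions of Result 4.2 with $\kappa=6h+3$.

Let $F$ be the array (7) with the rational function $T_0$ in place of $\mathcal P\Phi^{[d]}$.

**Result 7.1.** *There are a constant $c_0\ne0$ and a fixed power $W$ of $n$ such that*

$$F=c_0W(\boldsymbol I+\boldsymbol R),\qquad\sum_{x,y}|R_{xy}|=O(\Gamma/n).$$

*Proof.* A *configuration* is a choice of address for every leaf. It contributes one value of $T_0$ to one entry of $F$. Call it *consistent* if, at every node, all leaves below that node choose the same digit. There are $\Gamma$ consistent configurations, one for each diagonal entry.

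*Size of a forest term.* For $1\le e\le2h$, group the leaves whose numbers $\omega$ agree in all base-$M$ positions from $e$ upwards. Let $N_e$ be the number of groups, and $N_e^0$ its value for a consistent configuration. In a consistent configuration, the groups at position $2\ell$ correspond to the nodes of level $\ell$, and the groups at position $2\ell-1$ to their children.

In any configuration the groups refine these. Hence

$$\Delta=\sum_e(N_e-N_e^0)\ge0,$$

with equality only in the consistent case.

If $e$ is the highest position at which $\omega_i$ and $\omega_j$ differ, then $|z_i-z_j|\ge M^e/2$ for large $n$. A forest with $k$ components has at least $N_e-k$ edges between different groups at position $e$. The numerator of its term has degree $d-k-1$. The term is therefore

$$O\Big(\Omega^{d-k-1}\prod_eM^{-(N_e-k)}\Big)=O\big(WM^{-\Delta-(k-1)}\big),\qquad
W=\Omega^{d-2}\prod_eM^{-(N_e^0-1)}. \tag{24}$$

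*Inconsistent configurations.* There are $O(1)$ possible systems of groups. Given the system, a configuration is specified by one digit for each group at each even position. Choosing a digit for one group at each node gives $\Gamma$ possibilities. There are at most $\Delta$ further groups, each with at most $n^2$ choices.

By (24), the configurations with this system contribute at most $O(\Gamma n^{2\Delta}WM^{-\Delta})$ in total absolute value. Since $\Delta\ge1$, all inconsistent configurations together contribute $O(\Gamma W/n)$.

*Consistent configurations.* By (24), disconnected forests contribute $O(W/n)$ and each connected term is $O(W)$. Also $z_k=\sqrt{-1}\,\Omega\,(1+O(1/n))$ for every leaf. Result 6.1 and (22) therefore give

$$T_0=-\sigma^{-1}(\sqrt{-1}\,\Omega)^{d-2}\,\boldsymbol u^{\mathsf T}\boldsymbol Z^{[d]}\boldsymbol v+O(W/n). \tag{25}$$

Expand the matrices $\boldsymbol X_k$ in (18) in powers of $\theta_k$. A term of $\boldsymbol Z^J$ then corresponds to a spanning tree of $J$. This tree consists of an oriented path and further vertices, each attached by one edge to a path vertex of the same server. Every edge contributes a factor $1/(z_k-z_l)$, and the matrix factors are multiplied in the order of the path.

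Suppose that leaves $k$ and $l$ have their lowest common ancestor at level $\ell$, and lie below its children $\eta$ and $\eta'$. Consistency gives

$$z_k-z_l=\sqrt{-1}\,(\eta-\eta')M^{2\ell-1}\big(1+O(1/n)\big). \tag{26}$$

By the edge count used in (24), the terms of largest order are those in which the leaves below each node induce a connected subgraph. All other terms are smaller by a factor $O(1/M)$.

For each node, consider the leading coefficient of $\boldsymbol Z^J$ at this largest order, where $J$ is the set of its leaves. At level 1, it is a nonzero multiple of the bracket at that node, by (20) and (26).

At a higher node, exactly one edge joins the leaves of the two children. This edge belongs to the path. Otherwise one of its ends would be an attached vertex, and would be isolated among the leaves of its own child, of which there are at least two. The term is thus the concatenation of a term for one child and a term for the other. Conversely, every such concatenation occurs once.

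By (26), the factor of the joining edge has the same leading value in the two orders of concatenation, except for its sign. The leading coefficient at the node is therefore $\pm\sqrt{-1}$ times the commutator of those at its children.

By induction, the leading coefficient of $\boldsymbol Z^{[d]}$ is a nonzero multiple of $\boldsymbol K$, and it does not depend on the digits. Result 6.3 and (25) give $T_0=W(c_0+O(1/n))$ with $c_0\ne0$, uniformly over consistent configurations. Adding the two kinds of configuration proves the result. ∎

*Proof of Result 1.1.* Part (a) is Result 3.1. For (b), suppose that a formula with $s$ steps gives $\tau$ at all PH inputs in a nonempty open set. By Result 2.1, the PH densities $f_j$ of Section 4 can be chosen in that set. Let $m$ be the constant of Result 4.2, and put

$$\kappa=6h+3,\qquad g=\kappa ms+2.$$

Since $g$ grows linearly in $h$, one can fix $h$ with $2^h\ge(8g)^{2^s}$. Construct the array $F$ of this section for that $h$.

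The inputs (5) are PH, so $\Phi^{[d]}=T$ for positive $\lambda$. Result 5.1 gives $\mathcal P\Phi^{[d]}=T_0$. By Results 4.1 and 6.1, both sides are holomorphic for $\operatorname{Re}\lambda_k>0$, so the identity holds throughout that region. Thus $F$ is the array (7).

Result 4.2 provides an array $F'$, within $O(\Omega^{-K})$ of $F$ in each entry, such that

$$\rho(F')=O(\Omega^{ms}n^{-g})=O(n^{-2}).$$

Both $\Gamma$ and $1/W$ are bounded by fixed powers of $n$. So for $K$ large enough, $F'$ also has the form stated in Result 7.1. Result 2.3 then gives $\operatorname{rank}F'\ge\Gamma/2$ for large $n$. By (23), $\rho(F')\ge1/(2n)$, which is a contradiction. ∎

**Result 7.2.** *In a three-server line, let both end servers be free, and let the middle server be either free or fixed with a PH distribution. Then no closed-form formula gives the solution $F_{I_2}$ or $F_{R_3}$ of (1) and (2) on a nonempty open set of inputs.*

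*Proof.* Equation (2) obtains $F_{R_3}$ from $F_{I_2}$, and (3) obtains $\tau$ from $F_{R_3}$. Both use only products and tame linear steps. A formula for either cdf would therefore contradict Result 1.1(b). ∎

## 8 Numerical results

Two small cases provide independent checks on Section 6. They are not needed for the proofs.

First take one phase at each of $a$ and $b$, with $\varepsilon_1=\varepsilon_2=1$ and $\lambda_1=\lambda_2=1$. Equations (12) and (13) are satisfied with every entry of $\boldsymbol\pi_{12}$ equal to $1/(p+1)$. By (14),

$$\tau_0=2-\frac p{p+1}=\frac{p+2}{p+1}.$$

For $p=2,3,4$ the throughputs are $3/4$, $4/5$ and $5/6$. These are the known values for two unit exponential servers with one, two and three buffer places.

Next take $p=2$, $A=\{1,3\}$ and $B=\{2\}$. Equations (12)–(14) give three forest terms,

$$T_0=\frac1{\lambda_1+\lambda_2}+\frac1{\lambda_2+\lambda_3}-\frac{\lambda_1+\lambda_3}{(\lambda_1+\lambda_2)(\lambda_2+\lambda_3)}
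=\frac{2\lambda_2}{(\lambda_1+\lambda_2)(\lambda_2+\lambda_3)},$$

where the two connected terms have been combined. The same value results from iterating (1) and (2) with $S_2=0$ and using $\tau=EI_2+ER_3$.

## 9 Conclusions

For finite-buffer tandem lines whose fixed servers are PH, the existence of a closed-form throughput formula in the sense of Definition 2.1 depends only on the positions of the free servers. A formula exists when they are confined to two neighbouring positions with no buffer between them. As soon as two free servers are separated by a server or a buffer place, their interaction generates $\mathfrak{sl}_2$. Its commutators survive to every depth, and no formula of fixed length can reproduce them.

The restriction on the end servers in [2] can therefore be removed at one end but not at both. The matrix inversions of growing order in that solution cannot be replaced by a single closed-form formula. Whether the non-existence result extends to fixed servers that are not PH, such as deterministic servers with positive service time, is not settled here.
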